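# The Exact Cost of Fairness in Battery Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Users with renewable generation can lower the cost of storage by sharing a battery, provided that none of them takes out more energy in the long run than it puts in. Chadha, Kulkarni and Nair gave a lower bound on the loss of load rate under this fairness constraint. They also showed that the optimal rate decays with some positive exponent in the capacity $b$ when all users are net generative. We determine the large battery behaviour for every pattern of user drifts. Their lower bound is the exact limit. The gap to it is $\Theta(e^{-\gamma b})$ for an explicit $\gamma$, unless all drifts vanish, in which case it is asymptotic to $\sigma^2/(2b)$. When all users are net generative, $\gamma$ equals the exponent of unconstrained operation, we characterize the prefactor, and the price of fairness is bounded in $b$. The optimal exponential order is attained by a deterministic policy that caps every user's overdraft at all times.

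**Index Terms**—Battery sharing, Loss of load rate, Price of fairness, Large battery asymptotics

## I. Introduction

Solar panels and wind turbines produce energy when the weather allows, which is often not when it is needed. Storage closes this gap, and its cost gives neighbours good reason to own one battery together. Such an arrangement lasts only if no member lives off the energy of the others. The operator must therefore sometimes refuse a deposit or a withdrawal that the battery could have handled. A community that is sizing its battery needs to know how much reliability these refusals cost.

Chadha, Kulkarni and Nair [1] posed this question for users with Markovian net generation. They call a policy fair if no user withdraws energy at a higher long-run rate than it injects, and they measure performance by the loss of load rate (LLR). They proved two fundamental limits. First, the LLR of a fair policy is at least the total mean deficit of the net demanding users [1, Thm. 3.1]. Second, if all users are net generative, the optimal fair LLR decays exponentially in the capacity $b$ [1, Thm. 3.2]. The second result is proved by splitting the battery into private parts. These results do not say whether the lower bound is approached, what the best exponent is, or whether the price of fairness of a fixed set of net generative users stays bounded.

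We answer all three questions. The optimal fair LLR always converges to the lower bound of [1]. If some user has nonzero drift, we find the gap up to constant factors (Theorem 3.1). If all users are net generative, or all have zero drift, we find its exact asymptotics (Theorems 3.2 and 3.3).

For net generative users, it follows that fairness does not affect the exponent. Its entire cost can be offset by a fixed amount of extra capacity. In the two-user example of [1, Fig. 1(a)], splitting the battery gives an exponent of about $0.02$, whereas the true exponent is about $1.49$. A single user with zero drift, however, can make the price of fairness grow exponentially.

Our policy enforces fairness within a band of battery levels whose width does not depend on $b$. Inside the band, each user's ledger decides whose requests are refused. Outside it, all users help to steer the battery back. A version of this policy is fair in a stronger sense than [1] requires, since it bounds every overdraft on every sample path (Theorem 5.1).

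### Literature Survey

The closest work is [1], and we know of no later improvement of its two limits. Without a fairness constraint, Deulkar, Nair and Kulkarni found the logarithmic decay rate of the loss of load probability for one user [2] and for a greedily operated shared battery [3]. Mutually beneficial transfers between two separate batteries are studied in [4]. For uncontrolled processes reflected at two barriers, exact loss rate asymptotics are known with nonzero drift [5] and with zero drift [6]. We claim no novelty for the one-user case.

Steering a buffer towards an interior level makes boundary events exponentially rare. This idea appears in the work of Neely [7] and of Srivastava and Koksal [8]. Onyeze, Sinclair, Hssaine and Banerjee [9] use it for an inventory with i.i.d. supply and demand under an envy constraint, and prove a transition from $\Theta(1/b)$ to $e^{-\Theta(b)}$. Our problem differs in that one stock must balance the books of $n$ correlated users exactly. Our main contribution is to show that this balancing can be done within a band of constant width.

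Several of our tools are classical. The ledger rule is of max-weight type [10], and its tail bound follows Hajek's drift argument [11]. The appendix uses standard martingales for Markov random walks [12] and the Choquet–Deny argument [13].

## II. Model and Preliminaries

### A. Notation

We write $[n]=\{1,\dots,n\}$, $z^\pm=\max(\pm z,0)$ and $[z]_K=\max(-K,\min(z,K))$. Long-run averages are denoted by
$$\langle Y\rangle=\lim_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,Y(t).$$
The positive constants $c,C$ may change from line to line. They depend only on the net generation process, as do the constants implicit in $O(\cdot)$ and $\Theta(\cdot)$.

### B. Model

We use the model of [1]. Let $X(t)$ be an irreducible Markov chain on a finite set $S$, with transition matrix $P$, stationary law $\pi$, and $P(x,x)>0$ for all $x$. In state $x$, user $i\in[n]$ has integer net generation $x_i$, written $X_i(t)$ at time $t$. Distinct states may carry the same net generations. Each $x_i$ takes both signs on $S$, and the users need not be independent. Put
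$$W(x)=\sum_i x_i,\qquad s=\max_x\sum_i|x_i|,\qquad \Delta_i=\pi(x_i),\qquad \Delta=\pi(W).$$
The sets $\mathscr G$, $\mathscr D$ and $\mathscr Z$ contain the net generative ($\Delta_i>0$), net demanding ($\Delta_i<0$) and balanced ($\Delta_i=0$) users.

The battery has integer capacity $b\ge1$. After seeing $X(t)$, the operator chooses integers $A_i(t)$ between $0$ and $X_i(t)$ such that
$$B(t+1)=B(t)+\sum_iA_i(t)\in\{0,\dots,b\}.$$
Policies may be randomized and history dependent, and the initial state is arbitrary. Let $\mathcal H_t$ be the history up to and including $A(t)$.

We often specify an action by a *proposal* that ignores the battery limits. If the proposal would take the battery below $0$, withdrawals are cut one unit at a time, in a fixed order, until it is feasible. Injections are cut in the same way at $b$. Let $\delta(t)$ be the number of units cut. The *greedy* policy proposes $X_i(t)$ for every user.

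### C. Loss of Load Rate

The lost load and the wasted surplus of user $i$ are
$$\ell_i(t)=(A_i(t)-X_i(t))^+,\qquad w_i(t)=(X_i(t)-A_i(t))^+.$$
Thus $A_i=X_i+\ell_i-w_i$. Let $\ell=\sum_i\ell_i$, $w=\sum_iw_i$ and $\mathrm{LLR}_{\rm sys}=\langle\ell\rangle$. As in [1], we consider policies for which $\langle\ell_i\rangle$ and $\langle A_i\rangle$ exist.

A policy is *fair* if $\langle A_i\rangle\ge0$ for all $i$. Let $\mathrm{LLR}_o(b)$ be the infimum of $\mathrm{LLR}_{\rm sys}$ over fair policies, and $\mathrm{LLR}_e(b)$ the infimum over all policies.

### D. Decay Rates

For $f:S\to\mathbb Z$, let $\Sigma^f_t=\sum_{k<t}f(X(k))$. Fix a solution $\hat f$ of the Poisson equation $\hat f-P\hat f=f-\pi(f)$. Then
$$\Sigma^f_t-t\,\pi(f)+\hat f(X(t))\tag{1}$$
is a martingale with bounded increments.

Suppose $\pi(f)>0$. If $f\ge0$, set $\lambda(f)=\infty$. Otherwise, let $\lambda(f)$ be the unique $\theta>0$ at which the matrix $[e^{-\theta f(x)}P(x,x')]$ has spectral radius one. This is well defined because the logarithm of the spectral radius is convex in $\theta$ [14], vanishes at $0$ with slope $-\pi(f)$, and tends to infinity owing to the self-loops.

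For $\lambda=\lambda(f)<\infty$, let $r$ be the Perron eigenvector, scaled so that $\min r=1$. Then
$$e^{-\lambda f(x)}Pr(x)=r(x),\tag{2}$$
so $r(X(t))e^{-\lambda\Sigma^f_t}$ is a martingale.

## III. Maximizing Efficiency under the Fairness Constraints

### A. The excess loss

The battery is bounded, so $\sum_i\langle A_i\rangle=0$. A fair policy therefore has $\langle A_i\rangle=0$, that is, $\langle w_i\rangle=\langle\ell_i\rangle+\Delta_i$, for every $i$. Hence
$$\mathrm{LLR}_{\rm sys}=\mathrm{LLR}_\infty+\langle\chi\rangle,\tag{3}$$
where
$$\mathrm{LLR}_\infty=\sum_{i\in\mathscr D}(-\Delta_i),\qquad \chi(t)=\sum_{i\notin\mathscr D}\ell_i(t)+\sum_{i\in\mathscr D}w_i(t).$$
The bound of [1, Thm. 3.1] says that $\Gamma(b):=\mathrm{LLR}_o(b)-\mathrm{LLR}_\infty$ is nonnegative.

Refusing the surplus of a net generative user adds nothing to $\chi$, and neither does refusing the demand of a net demanding user. Accordingly, define
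$$u_i(x)=\begin{cases}x_i^+,&i\in\mathscr D,\\ x_i,&i\notin\mathscr D,\end{cases}\qquad v_i(x)=\begin{cases}-x_i^-,&i\in\mathscr G,\\ x_i,&i\notin\mathscr G.\end{cases}$$
Let $U=\sum_iu_i$ and $V=\sum_iv_i$. If $\mathscr Z\ne[n]$, then $\pi(V)<0<\pi(U)$, and we set
$$\lambda_+=\lambda(U),\qquad\lambda_-=\lambda(-V),\qquad\frac1\gamma=\frac1{\lambda_+}+\frac1{\lambda_-}.\tag{4}$$
If $\gamma<\infty$, let $\beta=\gamma/\lambda_+$, so that $1-\beta=\gamma/\lambda_-$. If $\gamma=\infty$, let $\beta=0$.

### B. Fundamental limits

**Theorem 3.1.** *Suppose some user has nonzero drift. If $\gamma<\infty$, then for all $b\ge1$,*
$$c\,e^{-\gamma b}\ \le\ \mathrm{LLR}_o(b)-\sum_{i\in\mathscr D}(-\Delta_i)\ \le\ C\,e^{-\gamma b}.$$
*If $\gamma=\infty$, the difference is zero for all sufficiently large $b$.*

For example, take two independent users with i.i.d. net generation in $\{-1,1\}$ and surplus probabilities $p_1,p_2$. If both probabilities exceed $1/2$, then
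$$\gamma=\tfrac12\log\frac{p_1p_2}{(1-p_1)(1-p_2)}.$$
If $p_1=2/3$ and $p_2=1/3$, then $\mathrm{LLR}_o(b)=\frac13+\Theta(z^{-b/2})$ with $z=(3+\sqrt{13})/2$.

The upper bound rests on two lemmas. The first turns approximate fairness into exact fairness. Fix a level $m\in\{0,\dots,b\}$ and define the *ledgers*
$$Q_i(t)=Q_i(0)+\sum_{k<t}A_i(k),\qquad Q(0)=(B(0)-m,0,\dots,0).$$
Then $\sum_iQ_i=B-m$ at all times.

A *settlement* repeats the following move until $Q=0$, keeping all other actions at zero.

- If $B>0$ and some $Q_i>0$, wait for a demand of that user and supply one unit.
- Otherwise, choose $i$ with $Q_i<0$, wait for a surplus of that user and accept one unit.

The second move is feasible whenever it is called for. If no ledger is positive, then $B<m\le b$. If $B=0$, then $\sum_iQ_i\le0$. In both cases there is room in the battery and some ledger is negative.

**Lemma 3.1.** *There is a constant $\kappa$ with the following property. Let any policy be run from $B(0)=m$ until a stopping time $\tau\ge1$ of finite mean. Then*
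$$\Gamma(b)\le\frac{\max_x\mathbb E_x\left[\sum_{t<\tau}\chi(t)+\kappa\|Q(\tau)\|_1\right]}{\min_x\mathbb E_x\tau}.\tag{5}$$
*If $\tau$ is bounded, the policy that alternates settlements with such runs is fair, and its $\langle\chi\rangle$ is at most the right side of (5).*

*Proof.* Each settlement move lowers $\|Q\|_1$ by one and takes bounded mean time. Since $\chi\le s$, a settlement has expected total cost at most $\kappa\|Q\|_1$ for a constant $\kappa$.

Suppose $\tau\le T$. The alternating policy has finite memory, so its long-run averages exist. Its ledgers are bounded, so it is fair. Let $N_t$ count the runs begun before time $t$. Conditioning at the start of each run gives
$$\Big(\min_x\mathbb E_x\tau\Big)\,\mathbb EN_t\le t+T.$$
In the same way, $\mathbb E\sum_{k<t}\chi(k)$ is at most $\kappa b$ plus $\mathbb EN_t$ times the numerator in (5). Divide by $t$, let $t\to\infty$, and use (3).

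For unbounded $\tau$, apply this to $\tau\wedge T$ and let $T\to\infty$, noting that $\|Q(\tau)-Q(\tau\wedge T)\|_1\le s(\tau-T)^+$. ∎

We next describe what to do between settlements. Relabel the users so that $\Delta_1\neq0$. Give each user $j\notin\mathscr Z$ an *account*, and add all balanced users to account $1$. Let $q_j$ be the sum of the ledgers in account $j$, so that $\sum_jq_j=B-m$. For an integer $K\ge1$ and $b\ge2K+2s$, set
$$m=K+s+\lfloor\beta(b-2K-2s)\rfloor.\tag{6}$$

**Threshold rule.** *If $B(t)+[q_j(t)]_K<m$, propose $u_i(X(t))$ for each member $i$ of account $j$. Otherwise, propose $v_i(X(t))$.*

**Lemma 3.2.** *There is a $K$, independent of $b$, for which the threshold rule has the following properties.*

*(a) From any initial ledgers with $\sum_jq_j=B-m$, the mean time until $\|q\|_\infty<K$ is at most $C(1+\|q(0)\|_1)$.*

*(b) From $Q(0)=0$, for every $T\ge1$,*
$$\mathbb E\sum_{t<T}\chi(t)\le CTe^{-\gamma b},$$
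$$\mathbb E\max_{t\le T}\|Q(t)\|_1\le M_T:=C\log(T+1)+C\,\mathbb I\{\mathscr Z\ne\emptyset\}\big(\sqrt T+Te^{-\gamma b}\big).$$

*Proof.* Let $U_j$ and $V_j$ be the sums of $u_i$ and $v_i$ over account $j$. Each account contains exactly one user of nonzero drift, so
$$\eta:=\min_j\min\{\pi(U_j),-\pi(V_j)\}>0.$$
Put $H=\sum_j(\|\hat U_j\|_\infty+\|\hat V_j\|_\infty)$ and $K=\lceil(s^2+2sH+1)/\eta\rceil$.

*Step 1: a drift inequality.* Let $h_K(z)=\int_0^z[y]_K\,dy$, and define
$$F(q)=h_{2K}\Big(\sum_jq_j\Big)+\sum_jh_K(q_j),\qquad g_j=\partial_jF=[B-m]_{2K}+[q_j]_K.$$
The rule proposes $U_j$ for account $j$ when $g_j<0$, and $V_j$ otherwise.

By (6), $K+s\le m\le b-K-s$. Withdrawals are cut only if $B<s$, and then every $g_j$ is negative. Injections are cut only if $B>b-s$, and then every $g_j$ is positive. Cuts can therefore only decrease $g\cdot(q(t+1)-q(t))$. Since $h_K'$ and $h_{2K}'$ are $1$-Lipschitz and $\|q(t+1)-q(t)\|_1\le s$,
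$$F(q(t+1))-F(q(t))\le\sum_j\big(g_j^+V_j(X(t))-g_j^-U_j(X(t))\big)+s^2.$$
Now define
$$\Phi(t)=F(q(t))+\sum_j\big(g_j^+(t)\hat V_j(X(t))-g_j^-(t)\hat U_j(X(t))\big).$$
Each $g_j$ changes by at most $2s$ in one step. The Poisson equations therefore give
$$\mathbb E[\Phi(t+1)-\Phi(t)\mid\mathcal H_t]\le-\eta\|g(t)\|_1+s^2+2sH.$$

Suppose some $q_j\ge K$. If $B\ge m$, then $g_j\ge K$. If $B<m$, then some $q_k<0$, and $g_j-g_k>K$. In either case $\|g\|_1\ge K$. The case $q_j\le-K$ is symmetric. By the choice of $K$,
$$\mathbb E[\Phi(t+1)-\Phi(t)\mid\mathcal H_t]\le-1\quad\text{whenever }\|q(t)\|_\infty\ge K.\tag{7}$$

*Step 2: the accounts.* We have $|\Phi-F|\le3KH$ and
$$K\|q\|_\infty-K^2/2\le F(q)\le3K\|q\|_1.$$
Part (a) follows from (7) by optional stopping.

The increments of $\Phi$ are bounded by $C_1=3K(s+2H)$. Let $\theta=1/(2C_1^2)$. Using (7) and $e^z\le1+z+z^2$ for $|z|\le1$, we get
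$$\mathbb E[e^{\theta\Phi(t+1)}\mid\mathcal H_t]\le(1-\theta/2)e^{\theta\Phi(t)}+C,$$
where $C$ covers the case $\|q(t)\|_\infty<K$. If $Q(0)=0$, it follows that $\sup_t\mathbb E\,e^{\theta K\|q(t)\|_\infty}\le C$. Jensen's inequality then yields
$$\mathbb E\max_{t\le T}\|q(t)\|_\infty\le C\log(T+1).\tag{8}$$

*Step 3: the cuts.* If $B<m-K$, the next level is $(B+U)^+$. If $b-B<b-m-K$, the next value of $b-B$ is $(b-B-V)^+$. All cuts occur in these two regions. Applying Lemma A.2 to $B$ and to $b-B$, and using (6), gives
$$\mathbb E\sum_{t<T}\delta(t)\le CT\big(e^{-\lambda_+(m-K)}+e^{-\lambda_-(b-m-K)}\big)\le CTe^{-\gamma b}.$$
An uncut proposal has $\chi=0$, so $\chi\le\delta$. This proves the first bound in (b).

For $i\in\mathscr Z$, the proposal is always $X_i$, so
$$|Q_i(t)|\le\Big|\sum_{k<t}X_i(k)\Big|+\sum_{k<t}\delta(k).$$
By (1) and Doob's inequality, the maximum of the first term over $t\le T$ has mean at most $C\sqrt T$. Since $\|Q\|_1\le\|q\|_1+2\sum_{i\in\mathscr Z}|Q_i|$, the second bound follows from (8). ∎

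*Proof of Theorem 3.1.* For $b\ge2K+2s$, apply Lemma 3.1 to the threshold rule with $\tau=T$. This gives $\Gamma(b)\le Ce^{-\gamma b}+\kappa M_T/T$. Letting $T\to\infty$ proves the upper bound, including the claim for $\gamma=\infty$. For the finitely many smaller $b$, the idle policy gives $\Gamma(b)\le s$.

For the lower bound, let $\gamma<\infty$ and take any fair policy. Put
$$\alpha(t)=\sum_{i\notin\mathscr D}\ell_i(t)+\sum_{i\notin\mathscr G}w_i(t).$$
Balanced users have $\langle w_i\rangle=\langle\ell_i\rangle$, so $\langle\alpha\rangle\le2\langle\chi\rangle$. By the definitions of $U$ and $V$,
$$V(X(t))-\alpha(t)\le B(t+1)-B(t)\le U(X(t))+\alpha(t).\tag{9}$$

At time $t$, choose $f=U$ if $\lambda_+<\infty$ and $B(t)\le\beta b$. Otherwise choose $f=-V$; in that case $\lambda_-<\infty$ and $b-B(t)\le(1-\beta)b$. In both cases, the distance to the relevant boundary is at most $\gamma b/\lambda(f)$.

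If $\Sigma^f_{t'}-\Sigma^f_t<-\gamma b/\lambda(f)$ and $\alpha$ vanished on $[t,t')$, then (9) would take the battery out of $[0,b]$. Lemma A.1(b) therefore applies with $z=\gamma b$, and gives $\langle\alpha\rangle\ge ce^{-\gamma b}$. The result follows from (3). ∎

### C. Exact asymptotics for net generative users

Let $\mathscr G=[n]$, which is the setting of [1, Thm. 3.2]. Then $U=W$ and $V\le0$, so $\gamma=\lambda(W)$. Assume that $W$ takes a negative value, so that $\gamma<\infty$. Let $d$ be the greatest common divisor of the values of $W$. In this subsection, $b\to\infty$ within a fixed residue class modulo $d$.

For integers $z\ge0$, define
$$J(x,z)=\mathbb E_x\Big(\sup_{t\ge0}(-\Sigma^W_t)-z\Big)^+.$$
This is the expected total lost load of a greedy battery with no upper limit, started at level $z$. By Lemma A.4, the limit
$$J_\infty(x,y)=\lim_be^{\gamma b}J(x,b-y)$$
exists. If $d=1$, it is a constant multiple of $r(x)e^{\gamma y}$.

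Fix a state $x^*$ with $W(x^*)>0$. A *plan of length $T$* is a $T$-step policy for a battery with no lower limit. It starts in state $x^*$ with the battery full, and it serves all demand. Its depth $Y(t)$ below the full level is at most $sT$, so it can be executed whenever $b\ge sT$. Its *value* and its *imbalance* are, respectively,
$$\frac1T\,\mathbb E\,J_\infty(X(T),Y(T))\qquad\text{and}\qquad\frac1T\Big\|\mathbb E\sum_{t<T}A(t)\Big\|_1.$$
Let $C_o(\varepsilon)$ be the infimum of the values of plans with length at least $1/\varepsilon$ and imbalance at most $\varepsilon$. This is monotone in $\varepsilon$, so $C_o=\lim_{\varepsilon\downarrow0}C_o(\varepsilon)$ exists.

**Theorem 3.2.** *In this setting, $0<C_o<\infty$ and*
$$\mathrm{LLR}_o(b)=(C_o+o(1))\,e^{-\gamma b}.$$

*Proof.* By Theorem 3.1, it suffices to show that $e^{\gamma b}\mathrm{LLR}_o(b)\to C_o$. Note that $\chi=\ell$ and $q=Q$ here, and that (6) gives $m=b-K-s$.

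*Step 1: regret.* Write $J_t=J(X(t),B(t))$, and define the regret
$$\varphi(t)=\ell(t)+PJ(X(t),B(t+1))-J_t,$$
where $P$ acts on the first argument. Since $J$ is bounded, for stopping times of finite mean we have
$$\mathbb E\sum_{t<\tau}\varphi(t)=\mathbb E\sum_{t<\tau}\ell(t)+\mathbb E[J_\tau-J_0].\tag{10}$$

Let $z=B+W+\ell$. Then $B(t+1)=z-w$ and $z\ge(B+W)^+$. The function $J(x,\cdot)$ is $1$-Lipschitz, so recursion (13) of Lemma A.4 gives $\ell+PJ(X,z)\ge J_t$. By (14), every policy therefore satisfies
$$\varphi\ge PJ(X,z-w)-PJ(X,z)\ge ce^{-\gamma B}\,\mathbb I\{w>0\}\ge0.\tag{11}$$

Under the greedy policy or the threshold rule,
$$\varphi(t)\le Ce^{-\gamma b}.\tag{12}$$
Indeed, if $B<b-2K-s$, then $w=0$ and $\ell=(B+W)^-$, so $\varphi=0$ by (13). Otherwise $\ell=0$, and (14) gives the bound.

*Step 2: from a plan to a fair policy.* We first note that the greedy policy reaches $(X,B)=(x^*,b)$ in mean time at most $C(1+b-B(0))$. By (1), it fills the battery within such a time. From a full battery, with probability bounded below, the chain moves to $x^*$ and stays there until the battery is full again, all in a bounded number of steps. A failed attempt leaves the battery at bounded depth, and we try again.

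Take a plan with length $T\ge1/\varepsilon$, value $v$ and imbalance at most $\varepsilon$. For large $b$, consider the following run from level $m$.

1. Act greedily until $(x^*,b)$ is reached.
2. Perform $N$ rounds. In each round, execute the plan and then act greedily until $(x^*,b)$ is reached.
3. Use the threshold rule until $\|Q\|_\infty<K$.

The imbalance bound gives $\mathbb EY(T)\le\varepsilon T$. Each greedy return therefore has mean length at most $C\varepsilon T$. The ledger increments of the rounds are i.i.d., and their mean has norm at most $C\varepsilon T$. By the law of large numbers in $L^1$, the ledgers after the last round satisfy
$$\mathbb E\|Q\|_1\le C\varepsilon TN+o(N)\qquad(N\to\infty).$$
By Lemma 3.2(a), the mean length of the final phase obeys a bound of the same form.

By (10), each execution of the plan has expected total regret at most $\mathbb EJ(X(T),b-Y(T))$. All other steps obey (12). The run lasts at least $NT$ steps and ends with bounded ledgers. Apply (10) and Lemma 3.1, and let $N\to\infty$, to get
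$$\mathrm{LLR}_o(b)\le\frac1T\,\mathbb EJ(X(T),b-Y(T))+C\varepsilon e^{-\gamma b}.$$
Hence $\limsup_be^{\gamma b}\mathrm{LLR}_o(b)\le v+C\varepsilon$. Taking the infimum over plans and letting $\varepsilon\downarrow0$ bounds the limit superior by $C_o$.

*Step 3: nearly optimal policies stay near the top.* Let $v_*=\liminf_be^{\gamma b}\mathrm{LLR}_o(b)$, which is finite by Theorem 3.1. Along a subsequence of capacities, choose fair policies with $\mathrm{LLR}_{\rm sys}=(v_*+o(1))e^{-\gamma b}$.

For each such policy, a limit point of its expected state-action frequencies is an invariant occupation measure. It defines a stationary controlled process $(X,B,A)$ with
$$\mathbb EA(t)=0,\qquad\mathbb E\varphi(t)=\mathbb E\ell(t)=(v_*+o(1))e^{-\gamma b}.$$
Let $D=b-B$. By (11), $\mathbb E[e^{\gamma D}\mathbb I\{w>0\}]\le C$, and so $\mathbb E[Dw]\le C$.

The process $D-\hat W(X)$ has bounded increments with conditional mean $w-\ell-\Delta$. Its second moment is constant in time. Expanding the square gives $\Delta\,\mathbb ED\le\mathbb E[Dw]+C$. Thus $\mathbb ED\le C$, uniformly in $b$.

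*Step 4: from a fair policy to a plan.* Let $\nu$ be the first time at which the stationary process has $X=x^*$, so that $\mathbb E\nu\le C$. Fix integers $k,T\ge1$, and let
$$\mathcal E=\{\nu\le k,\ D(\nu)\le k\}.$$
Since $D(\nu)\le D(0)+s\nu$, Markov's inequality gives $\mathbb P(\mathcal E^c)\le C/k$.

Define a plan of length $T$ as follows. Privately simulate the stationary process up to time $\nu$. From then on, drive the simulation with the actual net generation, which starts at $x^*$. On $\mathcal E^c$, act greedily. On $\mathcal E$, serve all demand and propose the simulated injections, cutting them if the actual battery is full.

With probability $1-o(1)$ as $b\to\infty$, the simulation loses no load before time $k+T$. Suppose that this happens and that $\mathcal E$ holds. The simulated depth minus the actual depth starts at $D(\nu)\le k$, decreases by exactly the amounts cut, and stays nonnegative. Hence at most $k$ units are cut, and $Y(T)\le D(\nu+T)\le k+sT$.

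The function $J_\infty(x,\cdot)$ is nondecreasing, and the limit defining it is uniform on this finite range. Using (10) from time $\nu$, together with $\varphi\ge0$, we obtain
$$\begin{aligned}\mathbb E[J_\infty(X(T),Y(T));\mathcal E]&\le e^{\gamma b}\,\mathbb E[J_{\nu+T};\mathcal E]+o(1)\\&\le e^{\gamma b}\Big(\mathbb E[J_\nu;\mathcal E]+\sum_{t<k+T}\mathbb E\varphi(t)\Big)+o(1)\\&\le Ce^{\gamma k}+(k+T)v_*+o(1).\end{aligned}$$
By (10) and (12), the greedy plan has $\mathbb EJ_\infty(X(T),Y(T))\le CT$. The event $\mathcal E^c$ therefore contributes at most $CT/k$.

For the imbalance, the sum of the simulated actions over $[0,T)$ has mean zero. Shifting this window by $\nu$ changes the sum by at most $2s\nu$ in norm. The actual sum differs from the shifted sum by at most $k$, except with probability $C/k+o(1)$, and it always differs by at most $2sT$.

So, for a constant $C_k$ depending on $k$, the plan has
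$$\text{value}\le v_*+\frac Ck+\frac{C_k}T+o(1),\qquad\text{imbalance}\le\frac Ck+\frac{C_k}T+o(1).$$
Choosing $k$, then $T$, then $b$ large shows that $C_o(\varepsilon)\le v_*+\varepsilon$ for every $\varepsilon>0$. Thus $C_o\le v_*$, which together with Step 2 proves the theorem. ∎

### D. Exact asymptotics for balanced users

One case remains. When $\pi(f)=0$, write $\sigma_f^2=\lim_T\mathrm{Var}(\Sigma^f_T)/T$. Put $\sigma^2=\sigma_W^2$.

**Theorem 3.3.** *If every user has zero drift, then*
$$\mathrm{LLR}_o(b)=\frac{\sigma^2}{2b}+O\Big(\frac{\log b}{b^2}\Big).$$

*Proof.* The lower bound follows from Lemma A.3(a).

For the upper bound, we let user $1$ regulate the battery at both ends. The functions $f_+=W+x_1^-$ and $f_-=-W+x_1^+$ have positive means. For large $b$, put
$$\lambda_0=\min\{1,\lambda(f_+),\lambda(f_-)\},\qquad h=s+\lceil2\lambda_0^{-1}\log b\rceil,\qquad m=\lfloor b/2\rfloor.$$
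Start at level $m$, and always propose $X_i$ for $i\ne1$. For user $1$, propose $X_1^+$ if $B<h$, $-X_1^-$ if $B>b-h$, and $X_1$ otherwise.

Load is lost only when $B<h$, and surplus is wasted only when $B>b-h$. By Lemma A.3(b),
$$\limsup_T\frac1T\,\mathbb E\sum_{t<T}\ell(t)\le\frac{\sigma^2}{2b}+O\Big(\frac{\log b}{b^2}\Big).$$
Lemma A.2, applied to $B$ and to $b-B$, gives $\mathbb E\sum_{t<T}\delta(t)\le CT/b^2$. For $i\ne1$ we therefore have $\mathbb E|Q_i(T)|\le C\sqrt T+CT/b^2$. Also, $|Q_1|\le b+\sum_{i\ne1}|Q_i|$. Apply Lemma 3.1 with $\tau=T$ and let $T\to\infty$. ∎

## IV. Price of Fairness

Following [1], let $\mathrm{PoF}(b)=\mathrm{LLR}_o(b)/\mathrm{LLR}_e(b)$. We assume that $W$ takes a negative value, since otherwise $\mathrm{LLR}_e=0$. When $\Delta>0$, write $\lambda_e=\lambda(W)$.

**Corollary 4.1.** *If all users are net generative, then $\mathrm{PoF}(b)$ converges to a finite limit along each residue class modulo $d$. Moreover, there is a constant $b_0$ such that*
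$$\mathrm{LLR}_o(b+b_0)\le\mathrm{LLR}_e(b)\qquad\text{for all }b\ge1.$$
*In the remaining cases, the price of fairness behaves as follows.*

| Drifts | $\mathrm{PoF}(b)$ as $b\to\infty$ |
|---|---|
| $\Delta>0$, $\mathscr D=\emptyset$, $\mathscr Z\ne\emptyset$ | $\Theta(e^{(\lambda_e-\gamma)b})$ |
| $\Delta>0$, $\mathscr D\ne\emptyset$ | $\Theta(e^{\lambda_eb})$ |
| $\Delta=0$, $\mathscr D=\emptyset$ | $\to1$ |
| $\Delta=0$, $\mathscr D\ne\emptyset$ | $\sim2b\,\mathrm{LLR}_\infty/\sigma^2$ |
| $\Delta<0$ | $\to\mathrm{LLR}_\infty/(-\Delta)$ |

*Proof.* As observed in [1], the greedy policy attains $\mathrm{LLR}_e$. Indeed, it minimizes cumulative loss and cumulative waste on every path. This follows by induction on time from $B(t)=B(0)+\Sigma^W_t+\sum_{k<t}(\ell(k)-w(k))$, because it loses load only when the next level is $0$ and wastes surplus only when the next level is $b$.

Thus $\mathrm{LLR}_e$ is the optimum for a single user with net generation $W$, for whom every policy is fair. If $W$ takes both signs, Section III applies with $n=1$ and gives the following.

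- If $\Delta>0$, then $e^{\lambda_eb}\mathrm{LLR}_e(b)$ lies between positive constants and converges along residue classes.
- If $\Delta=0$, then $\mathrm{LLR}_e(b)\sim\sigma^2/(2b)$, where $\sigma^2>0$ by Lemma A.3.
- If $\Delta<0$, then $\mathrm{LLR}_e(b)\to-\Delta$.

If $W\le0$, then $\mathrm{LLR}_e=-\Delta$ directly. All claims follow by comparing these estimates with Theorems 3.1–3.3 for the $n$ users. ∎

In the first row of the table, $\gamma<\lambda_e$ exactly when $V(x)>0$ for some $x$. This always holds for independent users, so a single balanced user makes the price of fairness exponential.

Lemma 4.2 of [1] says that the price of fairness can be arbitrarily large across net generative instances. Corollary 4.1 shows that it is bounded for each fixed instance. The growth seen in [1, Fig. 1(a)] therefore cannot continue, and the saturation observed numerically in [1, Fig. 1(b)] is the general rule.

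## V. Efficiency with a Hard Limit on Overdrafts

Long-run fairness allows a user to run up an arbitrarily large debt. We say that a policy has *overdraft at most $M$* if, almost surely,
$$\sum_{k<t}A_i(k)\ge-M\qquad\text{for all }i\text{ and }t.$$
Every such policy is fair. The next theorem shows how much overdraft is needed to keep the order found in Theorem 3.1. For $i\notin\mathscr Z$, let $\lambda_i=\lambda(\mathrm{sign}(\Delta_i)\,x_i)$ be the standalone exponent of user $i$.

**Theorem 5.1.** *Suppose $\mathscr Z\ne[n]$ and $\gamma<\infty$.*

*(a) There are deterministic policies with $\mathrm{LLR}_{\rm sys}-\mathrm{LLR}_\infty=O(e^{-\gamma b})$ whose overdraft is $O(b)$ if $\mathscr Z=\emptyset$, and $O(e^{\gamma b})$ otherwise.*

*(b) Any family of fair policies with $\mathrm{LLR}_{\rm sys}-\mathrm{LLR}_\infty=O(e^{-\gamma b})$ needs overdraft $\Omega(e^{\gamma b})$ if $\mathscr Z\ne\emptyset$. It needs overdraft $\Omega(b)$ if $\lambda_i<\gamma$ for some $i\notin\mathscr Z$.*

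*Proof.* (a) For $b<2K+2s$, use the idle policy. Otherwise, take $T=\lceil be^{\gamma b}\rceil$ if $\mathscr Z=\emptyset$, and $T=\lceil e^{2\gamma b}\rceil$ if not. Then $M_T$ has the order claimed for the overdraft, and $M_T/T=O(e^{-\gamma b})$.

Stop the threshold rule at time $T$, or earlier if $\|Q\|_1>2M_T$. Lemma 3.2(b) and Markov's inequality give $\mathbb E_x\tau\ge T/2$. By Lemma 3.1, alternating these runs with settlements gives $\langle\chi\rangle=O(e^{-\gamma b})$. At all times $\|Q\|_1\le\max(b,2M_T+s)$, so the overdraft is at most $2b+2M_T+s$.

(b) Suppose the overdraft is at most $M$, and put $R=b+nM$. The cumulative contributions of the users sum to at most $b$. Hence
$$Y_i(t)=M+\sum_{k<t}A_i(k)$$
stays in $[0,R]$.

If $i\in\mathscr Z$, Lemma A.3(a) applied to $Y_i$ gives $\langle\chi\rangle\ge\langle\ell_i\rangle\ge c/(R+C)$. This proves the first claim.

If $i\in\mathscr G$, any interval on which $X_i$ sums to less than $-R$ contains a step with $\ell_i>0$. If $i\in\mathscr D$, the same holds with $-X_i$ and $w_i$. Lemma A.1(b) then gives $\langle\chi\rangle\ge ce^{-\lambda_iR}$, so $nM\ge(\gamma/\lambda_i-1)b-O(1)$. ∎

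## VI. Concluding Remarks and Future Work

We determined the large battery behaviour of the optimal fair loss of load rate for every pattern of drifts. For net generative users, fairness costs only a constant amount of storage. Net demanding users leave an irreducible loss, and balanced users can lower the exponent.

Our constants are not uniform as a drift approaches zero, and it would be useful to describe that transition. We characterized the exponential prefactor only for net generative users, and only by a variational formula. The best exponent under an overdraft limit that does not grow with $b$ also remains to be found.

## Appendix A: Large Battery Estimates for a Single Process

Throughout, $|f|\le s$, and we write $\Sigma_t$ for $\Sigma^f_t$. The quantities $Y(t+1)$, $\ell(t)$ and $w(t)$ are $\mathcal H_t$-measurable. When $\lambda=\lambda(f)<\infty$, let $r$ be as in (2) and put $\bar r=\max r$.

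**Lemma A.1.** *Let $\mathcal F$ be a finite set of functions with $\pi(f)>0$ and $\lambda(f)<\infty$.*

*(a) For $f\in\mathcal F$ and $y\ge0$, there is a stopping time $\tau\ge1$ such that, for every $x$,*
$$\mathbb E_x\tau\le C,\qquad\mathbb P_x(\Sigma_\tau<-y)\ge ce^{-\lambda(f)y}.$$

*(b) Let $z\ge0$, and let $\alpha(t)$ be a nonnegative integer process. Suppose that at each time $t$ there is an $\mathcal H_t$-measurable choice of $f\in\mathcal F$ such that, for all $t'>t$,*
$$\Sigma^f_{t'}-\Sigma^f_t<-z/\lambda(f)\quad\Longrightarrow\quad\sum_{t\le k<t'}\alpha(k)\ge1.$$
*Then $\liminf_TT^{-1}\sum_{t<T}\mathbb E\alpha(t)\ge ce^{-z}$.*

*Proof.* (a) Let $a=\lambda^{-1}\log(2\bar r)$, and let $\tau$ be the first time at which $\Sigma_t$ leaves $[-y,a]$. By (1),
$$\pi(f)\,\mathbb E_x\tau\le a+s+2\|\hat f\|_\infty.$$
Optional stopping of the martingale given by (2) yields
$$1\le r(x)\le\bar re^{-\lambda a}+\bar re^{\lambda(y+s)}\,\mathbb P_x(\Sigma_\tau<-y).$$
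The first term on the right equals $1/2$, which proves (a).

(b) Divide time into consecutive trials. Each trial uses the function $f$ chosen at its start, and the stopping time of (a) with $y=z/\lambda(f)$. Call a trial successful if its sum ends below $-y$. Given the past, each trial has mean length at most $C$ and succeeds with probability at least $ce^{-z}$.

The expected number of trials begun before $T$ is thus at least $T/C$, and the expected number of successes among them is at least $ce^{-z}T/C$. Each success contributes at least one to $\sum\alpha$, and at most one of these trials extends beyond $T$. ∎

**Lemma A.2.** *Let $\pi(f)>0$ and $h>0$. Let $Y\ge0$ have increments bounded by $s$, with $Y(0)\ge h$. Suppose that $Y(t+1)=(Y(t)+f(X(t)))^+$ whenever $Y(t)<h$. Then, for $T\ge1$,*
$$\mathbb E\sum_{t<T}\mathbb I\{Y(t)<h\}\,\big(Y(t)+f(X(t))\big)^-\le CTe^{-\lambda(f)h}.$$

*Proof.* If $\lambda(f)=\infty$, the sum vanishes. Otherwise, let $G_t=r(X(t))e^{-\lambda Y(t)}$, and let $a_t$ denote the summand. When $Y(t)<h$, equation (2) gives
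$$G_t-\mathbb E[G_{t+1}\mid\mathcal H_t]=Pr(X(t))\,(e^{\lambda a_t}-1)\ge\lambda a_t.$$
When $Y(t)\ge h$, we have $G_{t+1}\le\bar re^{-\lambda(h-s)}$. The same bound holds for $G_0$. Summing over $t$ gives $\lambda\,\mathbb E\sum_{t<T}a_t\le(T+1)\bar re^{-\lambda(h-s)}$. ∎

**Lemma A.3.** *Let $\pi(f)=0$. Then $\sigma_f^2>0$ unless $f\equiv0$. Suppose that $Y(t)\in[0,R]$ and*
$$Y(t+1)=Y(t)+f(X(t))+\ell(t)-w(t),\qquad0\le\ell,w\le s.$$
*Put $a=\|\hat f\|_\infty+s$ and $\bar\ell_T=T^{-1}\sum_{t<T}\mathbb E\ell(t)$.*

*(a) We have $\liminf_T\bar\ell_T\ge\sigma_f^2/(2R+4a)$.*

*(b) Suppose also that $\ell>0$ only when $Y\le h$, that $w>0$ only when $Y\ge R-h$, and that $R>2h+2a$. Then $\limsup_T\bar\ell_T\le\sigma_f^2/(2R-4h-4a)$.*

*Proof.* The increments of (1) are $\xi_t=\hat f(X(t+1))-P\hat f(X(t))$, so $\sigma_f^2=\mathbb E_\pi\xi_0^2$. If this vanishes, the self-loops force $\hat f=P\hat f$, and hence $f\equiv0$.

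The process $\tilde Y=Y+\hat f(X)$ is bounded, and its increments are $\xi_t+\ell(t)-w(t)$. Expanding $\tilde Y(t+1)^2-\tilde Y(t)^2$ and averaging gives
$$\sigma_f^2=\lim_T\frac2T\sum_{t<T}\mathbb E\Big[\big(w(t)-\ell(t)\big)\Big(\tilde Y(t)+\frac{\ell(t)-w(t)}2\Big)\Big].$$
The second factor is within $a$ of $Y(t)$. Since $Y$ is bounded and $\pi(f)=0$, the time averages of $\mathbb Ew$ and $\mathbb E\ell$ differ by $o(1)$. The expression under the limit is therefore at most $2(R+2a)\bar\ell_T+o(1)$. Under the hypotheses of (b), it is also at least $2(R-2h-2a)\bar\ell_T-o(1)$. ∎

**Lemma A.4.** *In the setting of Section III-C, for all $x$ and all integers $z\ge0$,*
$$J(x,z)=(z+W(x))^-+PJ\big(x,(z+W(x))^+\big),\tag{13}$$
$$ce^{-\gamma z}\le J(x,z)-J(x,z+1)\le1,\qquad J(x,z)\le Ce^{-\gamma z}.\tag{14}$$
*As $z\to\infty$ within a residue class modulo $d$, the ratio $e^{\gamma z}J(x,z)/r(x)$ converges to a limit that does not depend on $x$.*

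*Proof.* Conditioning on the first step gives (13). Let $L=\sup_{t\ge0}(-\Sigma^W_t)$. Then $J(x,z)-J(x,z+1)=\mathbb P_x(L>z)$. This is at least $ce^{-\gamma z}$ by Lemma A.1(a). It is at most $\bar re^{-\gamma z}$ by the maximal inequality for the martingale given by (2). Summing over $z$ completes (14).

The function $h(x,z)=e^{\gamma z}J(x,z)/r(x)$ is thus bounded. For $z\ge s$, it satisfies
$$h(x,z)=\sum_{x'}\tilde P(x,x')\,h(x',z+W(x)),\tag{15}$$
where $\tilde P(x,x')=e^{-\gamma W(x)}P(x,x')r(x')/r(x)$. This matrix is stochastic and has the same support as $P$.

We claim that every bounded solution $g$ of (15) on $S\times\mathbb Z$ depends only on $z$ modulo $d$. Fix $x_0\in S$, and define
$$\nabla g(x,z)=g(x,z+W(x_0))-g(x,z),\qquad M=\sup\nabla g.$$
By taking a pointwise limit of translates of $g$, we obtain a bounded solution $g'$ such that $\nabla g'\le M$, with equality at some point. Since $\nabla g'$ also solves (15), it equals $M$ at every point reachable from there. By irreducibility and the self-loop at $x_0$, these points include $(x_0,z+kW(x_0))$ for some $z$ and all $k\ge0$. Summing over $k$ and using the boundedness of $g'$ gives $M=0$.

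The same argument applies to $-g$. So $g$ has period $W(x_0)$ in $z$ for every $x_0$, and hence has period $d$. Equation (15) now says that $g(\cdot,z)$ is harmonic for the irreducible matrix $\tilde P$. It is therefore constant in $x$, which proves the claim.

Choose $z_k\to\infty$ in the given residue class so that $h(\cdot,\cdot+z_k)$ converges pointwise. By the claim, the limit equals a constant $a$ on $S\times d\mathbb Z$. Given $\varepsilon>0$, for large $k$ we therefore have
$$|J(x,z)-a\,r(x)e^{-\gamma z}|\le\varepsilon\,r(x)e^{-\gamma z}\tag{16}$$
for all $x$ and all $z$ of the class in the window $[z_k,z_k+s)$.

Start the walk $z+\Sigma^W_t$ from any larger $z$ in the class. It stays in the class and cannot jump over the window. When stopped on entering the window, both $J(X(t),z+\Sigma^W_t)$ and $r(X(t))e^{-\gamma(z+\Sigma^W_t)}$ are bounded martingales. Both tend to zero if the walk never enters, because $\Sigma^W_t\to\infty$. Optional stopping extends (16) to every such $z$, which proves the convergence. ∎
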